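# The optimal acceleration exponent of splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many convex functions, known through their proximity operators or their Lipschitzian gradients, whose arguments and subgradients are coupled by a known system of linear equations with scalar coefficients. Maximally monotone operators may also be present, and the coupling need not be monotone. For each such model, we study the best residual that a deterministic method can guarantee after $N$ rounds of evaluations in an infinite-dimensional Hilbert space, given that a solution of norm at most one exists. It either decays at least geometrically or, up to a logarithmic factor, has order $N^{-\kappa}$, where $\kappa\geq0$ is a rational number given by a finite-dimensional formula. The exponent is attained by embedding the problem in a strongly monotone inclusion and using momentum to imitate large and small proximal parameters. With fixed proximal parameters, convexity at most doubles the exponent available for monotone operators. Convex minimization models then have exponent 1 or 2 unless they are solvable geometrically, whereas a monotone two-player game has exponent $4/3$.

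## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $I=\{1,\dots,m\}$, and let $(n_i)_{i\in I}$ be positive integers with sum $n$. The linear equations defining a vector subspace $W$ of $\mathbb R^n\times\mathbb R^n$ also define a subspace $W_{\mathcal H}$ of $\mathcal H^n\times\mathcal H^n$. We write $w=(x,x^*)$, with blocks $w_i=(x_i,x_i^*)\in\mathcal H^{n_i}\times\mathcal H^{n_i}$.

**Problem 1.1.** Given maximally monotone operators $A_i$ on $\mathcal H^{n_i}$, find $(x,x^*)\in W_{\mathcal H}$ such that $x_i^*\in A_ix_i$ for every $i\in I$.

The choice of $W$ encodes sums, parallel sums, compositions, common zeros, and games with quadratic interactions. Each index is assigned one of three *kinds*, which specifies the operator and its oracle.

- **(C)** $A_i=\partial f_i$, where $f_i$ is proper, lower semicontinuous, and convex. We can evaluate $\operatorname{prox}_{f_i}$.
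- **(M)** $A_i$ is maximally monotone. We can evaluate $J_{A_i}=(\mathrm{Id}+A_i)^{-1}$.
- **(R)** $A_i$ is maximally monotone. We can evaluate $J_{\gamma A_i}$ for any $\gamma>0$.

Gradient evaluations belong to kind (C), since the nonexpansive gradients of convex functions are exactly the proximity operators [12]. Likewise, evaluations of cocoercive operators belong to kind (M). Known constants, such as fixed proximal parameters and moduli of strong convexity, are absorbed in $W$.

A *model* consists of $W$, its block structure, and the kinds. In one *round*, a deterministic method uses the model and the previous answers to select, for every $i$, a point $z_i$ and a parameter $\gamma_i$, with $\gamma_i=1$ in kinds (C) and (M). It receives the point $(x_i,x_i^*)\in\operatorname{gra}A_i$ such that $x_i+\gamma_ix_i^*=z_i$. The output is the point $w$ received in the last round, and its *residual* $d_W(w)$ is its distance to $W_{\mathcal H}$. For $\mathcal H=\ell^2$, set
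$$
\mathcal E_N=\inf_{\text{methods with }N\text{ rounds}}\ \ \sup_{\text{instances with a solution of norm}\,\leq1}d_W(\text{output}).
$$

Combettes [5] showed that a wide range of splitting algorithms arise by embedding the problem in a larger monotone inclusion and then projecting onto half-spaces. There, convex functions enter through the monotonicity or cocoercivity of their subdifferentials. We ask how much can be gained by exploiting convexity itself, and whether embeddings still lead to the best methods.

For one operator with a fixed proximal parameter, the optimal residual has order $N^{-1}$ in the monotone case [17] and $N^{-2}$ in the convex case [9, 13, 14]. Accelerated methods or lower bounds are known, for various error measures, for sums and bilinear saddle problems [4, 15, 22]. Semidefinite programming has been used to analyze or design methods within prescribed families [10, 19, 20], and sufficient conditions for splitting certain nonmonotone problems appear in [1, 18]. Our result applies to every model and all deterministic methods.

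To state it, let $\tau\in\left]0,1/4\right]$ and set
$$
\Gamma_i(\tau)=[\tau,1/\tau]\ \text{ in kind (C)},\qquad
\Gamma_i(\tau)=\{1\}\ \text{ in kind (M)},\qquad
\Gamma_i(\tau)=\left]0,+\infty\right[\ \text{ in kind (R)}.
$$
Define
$$
q_i(w)=\langle x_i\mid x_i^*\rangle,\qquad
q_i^{\tau,\gamma}(w)=q_i(w)+\tau\big(\gamma^{-1}\|x_i\|^2+\gamma\|x_i^*\|^2\big),\qquad
q_i^\tau=\inf_{\gamma\in\Gamma_i(\tau)}q_i^{\tau,\gamma}.
$$
Call $w$ *$\tau$-admissible* if $\|w\|\leq1$ and $q_i^\tau(w)\geq0$ for every $i$. The adjoint of $W$ is
$$
W^*=\big\{(y,y^*)\ \big|\ (\forall(x,x^*)\in W)\ \langle y\mid x^*\rangle=\langle y^*\mid x\rangle\big\}.
$$
The *modulus* of the model is
$$
\mu(\tau)=\max\Big(q_i^\tau(w)\,q_i^\tau(\lambda)+\tau^2\|x_i\|^2\|y_i^*\|^2+\tau^2\|x_i^*\|^2\|y_i\|^2\Big)^{1/2},\tag{1.1}
$$
where the maximum is over $i\in I$ and over $\tau$-admissible $w=(x,x^*)\in W_{\mathbb R^{2n}}$ and $\lambda=(y,y^*)\in W^*_{\mathbb R^{2n}}$.

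**Theorem 1.2.** *Fix a model. There exist constants $c,C>0$, depending only on the model, such that the following hold.*

1. *Suppose that $\mu$ never vanishes. Then $\mu(\tau)\asymp\tau^\kappa$ as $\tau\downarrow0$ for some rational $\kappa\geq0$, and*
$$
(\forall N\geq2)\qquad cN^{-\kappa}\leq\mathcal E_N\leq C\Big(\frac{\log N}{N}\Big)^{\kappa}.
$$
2. *Suppose that $\mu$ vanishes somewhere. Then $\mathcal E_N\leq C\exp(-cN)$.*
3. *In case 2, suppose that no index has kind (R) and that $\tau_*=\sup\{\tau\mid\mu(\tau)=0\}<1/40$. Then*
$$
c\exp(-128\,\tau_*N)\leq\mathcal E_N\leq C\exp(-\tau_*N/80).
$$

The interval $[\tau,1/\tau]$ expresses what convexity provides: over about $N$ iterations, a unit proximal step can act as a step of any size between $1/N$ and $N$. Item 3 identifies $1/\tau_*$ as the condition number of the model, up to absolute constants.

The upper bounds hold in every Hilbert space. The coupling must be given by finite matrices which the method may use freely. Black-box linear operators, and forward evaluations of operators known to be both monotone and Lipschitzian, are not among our kinds. We do not remove the logarithm in item 1.

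Section 2 collects preliminaries. The embedding is built in Section 3 and solved in Section 4. Section 5 contains the lower bound, Section 6 the proof of Theorem 1.2, and Section 7 the applications.

## 2 Preliminaries

### 2.1 Gram operators

Expand $w\in W_{\mathcal H}$ in an orthonormal basis of $\mathcal H$. The coefficients $w^{(k)}$ lie in $W$, and the *Gram operator* $\sum_kw^{(k)}\otimes w^{(k)}$ is positive semidefinite on $W$, with trace $\|w\|^2$. Every positive semidefinite operator on $W$ arises in this way with $\mathcal H=\mathbb R^{2n}$.

A quadratic form on $W$ extends to $W_{\mathcal H}$ as a linear function of the Gram operator. Hence inequalities between quadratic forms extend as well. Each $q_i^\tau$ is a continuous, concave, positively homogeneous function of the Gram operator.

### 2.2 Tools

We use the following classical facts.

- **Resolvents** [3, 12]. If $T$ is nonexpansive, then $\{((z+Tz)/2,(z-Tz)/2)\}_z$ is the graph of a maximally monotone operator. If $T$ is also a gradient, this operator is the subdifferential of a proper lower semicontinuous convex function.
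- **Minimax** [21]. For a bilinear function on a product of two finite-dimensional convex sets, one of them compact, the supremum and the infimum can be exchanged.
- **Inertia** [8]. The number of negative eigenvalues of a symmetric matrix equals that of an invertible principal block plus that of its Schur complement.
- **Semialgebraic functions** [6]. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A positive semialgebraic function on $\left]0,a\right]$ is asymptotic at $0$ to a positive multiple of a rational power.

**Lemma 2.1.** *Set $r_i^\tau=q_i^\tau-q_i$. Then*
$$
2\tau\|x_i\|\,\|x_i^*\|\leq r_i^\tau(w)\leq\tau\|w_i\|^2,\tag{2.1}
$$
*with equality on the left in kind (R) and on the right in kind (M). In kind (C),*
$$
\tau^2\|w_i\|^2\leq r_i^\tau(w)\leq2\tau\|x_i\|\,\|x_i^*\|+2\tau^2\|w_i\|^2.\tag{2.2}
$$
*Moreover, $r_i^\tau/\tau$ is nondecreasing in $\tau$, and $\mu$ is nondecreasing, semialgebraic, and bounded by 1.*

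*Proof.* For (2.1), use the arithmetic–geometric mean inequality and $1\in\Gamma_i(\tau)$. In kind (C), both $\tau/\gamma$ and $\tau\gamma$ are at least $\tau^2$. For the upper bound in (2.2), take the point of $[\tau,1/\tau]$ closest to $\|x_i\|/\|x_i^*\|$, or $\gamma=1/\tau$ if $x_i^*=0$. The monotonicity claims hold because $\Gamma_i(\tau)$ shrinks as $\tau$ increases. Semialgebraicity follows from the Tarski–Seidenberg theorem, and $\mu^2\leq(3/4)^2+2\tau^2\leq1$. ∎

## 3 The embedding

### 3.1 Certificates

A *$\tau$-certificate* for $W$ is a family of positive numbers $(\theta_i,\alpha_i,\beta_i,\gamma_i)_{i\in I}$ such that $\gamma_i\in\Gamma_i(\tau)$ and
$$
(\forall w\in W)\qquad\sum_{i\in I}\Big(\theta_iq_i^{\tau,\gamma_i}(w)+\alpha_i\|x_i\|^2+\beta_i\|x_i^*\|^2\Big)\leq\|w\|^2.\tag{3.1}
$$
Primes denote a $\tau$-certificate for $W^*$. The pair has *accuracy* $\varepsilon$ if
$$
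(\forall i\in I)\qquad\varepsilon^2\theta_i\theta_i'\geq2,\qquad\varepsilon^2\alpha_i\beta_i'\geq\tau^2,\qquad\varepsilon^2\beta_i\alpha_i'\geq\tau^2.\tag{3.2}
$$

**Lemma 3.1.** *Let $\delta\in\left]0,1\right]$ satisfy $\delta\geq\mu(\tau)$. Then there exists a pair of $\tau$-certificates with accuracy $9m\delta$.*

*Proof.* Let $p_i,X_i,X_i^*\in[0,1]$ be the maxima of $q_i^\tau(w)$, $\|x_i\|^2$, $\|x_i^*\|^2$ over the $\tau$-admissible points of $W_{\mathbb R^{2n}}$. Let $\mathcal K$ be the convex cone generated by the forms $q_j^{\tau,\gamma}$, where $j\in I$ and $\gamma\in\Gamma_j(\tau)$. Let $\mathcal D_i$ be the convex hull of those with $j=i$.

For $\|w\|\leq1$, the infimum of $\Psi(w)$ over $\Psi\in\mathcal K$ is $0$ if $w$ is admissible and $-\infty$ otherwise. The minimax theorem on the Gram operators of trace at most 1 therefore gives
$$
p_i=\inf_{\Psi\in\mathcal D_i+\mathcal K}\ \max_{\|w\|\leq1}\Psi(w).
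$$
Thus some $\Psi\in\mathcal D_i+\mathcal K$ satisfies $\Psi/(p_i+\delta^2)\leq\|\cdot\|^2$ on $W$. The same argument applies to $X_i$ and $X_i^*$, with $\mathcal D_i$ replaced by the single form $\|x_i\|^2$ or $\|x_i^*\|^2$.

Average these $3m$ inequalities. Since $q_i^{\tau,\gamma}$ is convex in $\gamma$, we can replace the parameters attached to each index by their weighted mean. This produces a certificate with
$$
\theta_i\geq\frac1{3m(p_i+\delta^2)},\qquad\alpha_i=\frac1{3m(X_i+\delta^2)},\qquad\beta_i=\frac1{3m(X_i^*+\delta^2)}.
$$
Proceed likewise for $W^*$, with maxima $p_i',Y_i,Y_i^*$. By (1.1), each of
$$
(p_i+\delta^2)(p_i'+\delta^2),\qquad\tau^2(X_i+\delta^2)(Y_i^*+\delta^2),\qquad\tau^2(X_i^*+\delta^2)(Y_i+\delta^2)
$$
is at most $4\delta^2$. This yields (3.2). ∎

### 3.2 Two copies of each operator

**Proposition 3.2.** *Consider a pair of $\tau$-certificates with accuracy $\varepsilon$. Set $\phi_i=1/(\varepsilon^2\theta_i')$ and $\psi_i=\theta_i-\phi_i\geq\theta_i/2$. There exist numbers $\hat\gamma_i$ between $\gamma_i$ and $\gamma_i'$, and a $2n$-dimensional subspace $\mathcal L$ of $\mathbb R^{2n}\times\mathbb R^{2n}$, such that the forms*
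$$
Q_1=\sum_{i\in I}\phi_iq_i^{\tau,\hat\gamma_i}\qquad\text{and}\qquad Q_2=\sum_{i\in I}\psi_iq_i^{\tau,\gamma_i}
$$
*satisfy, for every $(g,g')\in\mathcal L$ and every $w\in W$,*
$$
Q_1(g-w)+Q_2(g'-w)+\frac{d_W^2(g)}{9\varepsilon^2}\leq4\|w\|^2.\tag{3.3}
$$

*Proof.* Fix $i$ and omit it from the notation. We first find $\hat\gamma$ such that
$$
\phi\big(q^{\tau,\hat\gamma}-q^{\tau,\gamma}\big)\leq\alpha\|x\|^2+\beta\|x^*\|^2,\qquad
\theta'\big(q^{\tau,\hat\gamma}-q^{\tau,\gamma'}\big)\leq\alpha'\|x\|^2+\beta'\|x^*\|^2.\tag{3.4}
$$
Suppose that $\gamma'\leq\gamma$, and let $\hat\gamma$ be the point of $[\gamma',\gamma]$ closest to $\beta'/(\tau\theta')$. If $\hat\gamma<\gamma$, then $\phi\tau/\hat\gamma\leq\tau^2/(\varepsilon^2\beta')\leq\alpha$. If $\hat\gamma>\gamma'$, then $\theta'\tau\hat\gamma\leq\beta'$. This proves (3.4). For $\gamma'>\gamma$, exchange $x$ with $x^*$ and invert the parameters.

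It follows that $Q_1+Q_2\leq\|\cdot\|^2$ on $W$ and that $\sum_i\theta_i'q_i^{\tau,\hat\gamma_i}\leq\|\cdot\|^2$ on $W^*$.

Identify quadratic forms with symmetric matrices. The $2\times2$ coefficient matrix of $q^{\tau,\gamma}$ has determinant $\tau^2-1/4<0$, so $Q_1$ and $Q_2$ are invertible and have $n$ negative eigenvalues each. Every $z\in W^\perp$ has the form $(-y^*,y)$ with $\lambda=(y,y^*)\in W^*$. Inverting the blocks gives
$$
\langle z\mid Q_1^{-1}z\rangle=-\frac{4\varepsilon^2}{1-4\tau^2}\sum_{i\in I}\theta_i'q_i^{\tau,\hat\gamma_i}(\lambda)\geq-\frac{16}3\varepsilon^2\|z\|^2.
$$
Let the rows of $Z$ be an orthonormal basis of $W^\perp$. Then $-9\varepsilon^2\mathrm{Id}-ZQ_1^{-1}Z^*$ is negative definite. Comparing the two Schur complements of
$$
\begin{pmatrix}Q_1&Z^*\\Z&-9\varepsilon^2\mathrm{Id}\end{pmatrix}
$$
shows that $Q_1+d_W^2/(9\varepsilon^2)$ has $n$ negative eigenvalues.

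Let $\mathcal Q(g,g',w)$ be the left side of (3.3) minus its right side, for arbitrary $g,g'$ and $w\in W$. Since $d_W(g)=d_W(g-w)$, it is block diagonal in the variables $(g-w,g'-w,w)$ and has $2n+\dim W$ negative eigenvalues. Moreover, $\mathcal Q(0,0,\cdot)$ is negative definite. Its Schur complement $\max_{w\in W}\mathcal Q(g,g',w)$ therefore has $2n$ negative eigenvalues. Take $\mathcal L$ to be the span of the corresponding eigenvectors. ∎

**Remark 3.3.** A primal and a dual matrix inequality joined by a coupling condition is the pattern of gain-scheduled control [2, 16], from which we borrow it. The use of Gram operators to make multipliers necessary as well as sufficient is the lossless S-procedure [11].

## 4 Accelerated iteration

### 4.1 Algorithm

In the setting of Proposition 3.2, index the blocks of $(g,g')$ by $j\in I\times\{1,2\}$. Block $j$ carries the corresponding operator $A_j$, together with the weight $\omega_j$ and the parameter $\gamma_j$ that it has in $Q_1$ or $Q_2$. Introduce
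$$
u_j=x_j+\gamma_jx_j^*,\qquad v_j=x_j-\gamma_jx_j^*,\qquad\|u\|_\omega^2=\sum_j\frac{\omega_j}{4\gamma_j}\|u_j\|^2.
$$
Then
$$
\|u\|_\omega^2-\|v\|_\omega^2=\sum_j\omega_jq_j,\qquad
\|u\|_\omega^2+\|v\|_\omega^2=\frac12\sum_j\omega_j\big(\gamma_j^{-1}\|x_j\|^2+\gamma_j\|x_j^*\|^2\big).\tag{4.1}
$$
Taking $w=0$ in (3.3) gives $(1+2\tau)\|u\|_\omega^2\leq(1-2\tau)\|v\|_\omega^2$ on $\mathcal L$. As $\dim\mathcal L=2n$, this subspace is a graph $u=Bv$, where
$$
\|Bv\|_\omega^2\leq(1-\tau)\|v\|_\omega^2.\tag{4.2}
$$

In kind (C), the resolvent with parameter $\gamma_j$ is unavailable, and we replace it by an extrapolated unit step. In that kind, set $(s_j,t_j)=(\gamma_j,1)$ if $\gamma_j\geq1$, and $(s_j,t_j)=(1,1/\gamma_j)$ otherwise. In the other kinds, set $s_j=t_j=1$.

Start with $v_0=0$ and the graph points satisfying $x_{j,0}+x_{j,0}^*=0$. For $k=1,2,\dots$, set $u_k=Bv_{k-1}$ and, for every $j$,
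$$
\left\lfloor\begin{array}{l}
z_{j,k}=s_j^{-1}\big(u_{j,k}+(s_j-1)x_{j,k-1}+\gamma_j(t_j-1)x_{j,k-1}^*\big)\\[1mm]
(x_{j,k},x_{j,k}^*)\in\operatorname{gra}A_j\ \text{ with }\ x_{j,k}+(\gamma_jt_j/s_j)x_{j,k}^*=z_{j,k}\\[1mm]
\tilde x_{j,k}=s_jx_{j,k}-(s_j-1)x_{j,k-1}\\[1mm]
\tilde x_{j,k}^*=t_jx_{j,k}^*-(t_j-1)x_{j,k-1}^*\\[1mm]
v_{j,k}=\tilde x_{j,k}-\gamma_j\tilde x_{j,k}^*.
\end{array}\right.\tag{4.3}
$$
All evaluations are permitted, since $\gamma_jt_j/s_j=1$ in kinds (C) and (M). By construction, $\tilde x_{j,k}+\gamma_j\tilde x_{j,k}^*=u_{j,k}$.

Write $\mathbf w_k=(g_k,g_k')$ for the family of graph points and $\tilde{\mathbf w}_k$ for the extrapolated family. Evaluating $g_k'$ before $g_k$, we obtain $g_k$ as the output of $2k+1$ rounds.

### 4.2 Convergence

**Theorem 4.1.** *Let $\Lambda\geq1/\tau$ bound all $\omega_j$, $\gamma_j$, and their reciprocals. There is an absolute constant $C$ such that, for every solution $\bar w$ to Problem 1.1,*
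$$
d_W(g_k)\leq\Big(6\varepsilon+C\Lambda^4(k+1)(1-\tau)^{k/2}\Big)\|\bar w\|.\tag{4.4}
$$

*Proof.* The reflected resolvents $2J_{\gamma_jA_j}-\mathrm{Id}$ are nonexpansive. By (4.2) and Banach's theorem, there is a point $\hat{\mathbf w}=(\hat g,\hat g')\in\mathcal L_{\mathcal H}$ whose blocks lie in the graphs of the $A_j$. Apply (3.3) to $\hat{\mathbf w}$ and $\bar w$. Monotonicity gives
$$
d_W(\hat g)\leq6\varepsilon\|\bar w\|\qquad\text{and}\qquad\|\hat{\mathbf w}-(\bar w,\bar w)\|^2\leq4\Lambda^3\|\bar w\|^2.\tag{4.5}
$$

We claim that there are numbers $E_{j,k}\geq0$ such that
$$
q_j(\tilde{\mathbf w}_k-\hat{\mathbf w})\geq E_{j,k}-(1-\tau)E_{j,k-1},\qquad E_{j,0}\leq\tau^{-1}q_j(\mathbf w_0-\hat{\mathbf w}).\tag{4.6}
$$
In kinds (M) and (R), take $E_{j,k}=0$. In kind (C) with $\gamma_j\geq1$, omit $j$ and set
$$
D(x)=f(x)-f(\hat x)-\langle x-\hat x\mid\hat x^*\rangle\geq0.
$$
Since $x_k^*-\hat x^*\in\partial D(x_k)$ and $\tilde x_k-\hat x=(x_k-\hat x)+(s-1)(x_k-x_{k-1})$, we have
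$$
\langle\tilde x_k-\hat x\mid x_k^*-\hat x^*\rangle\geq sD(x_k)-(s-1)D(x_{k-1}).
$$
Also $D(x_0)\leq\langle x_0-\hat x\mid x_0^*-\hat x^*\rangle$. As $s\leq1/\tau$, the choice $E_k=sD(x_k)$ satisfies (4.6). If $\gamma_j<1$, apply the same argument to $f^*$, with $t$ in place of $s$.

Set $L_k=\|v_k-\hat v\|_\omega^2+\sum_j\omega_jE_{j,k}$. By (4.1), (4.6), and (4.2),
$$
L_k\leq\|u_k-\hat u\|_\omega^2+(1-\tau)\sum_j\omega_jE_{j,k-1}\leq(1-\tau)L_{k-1}.
$$
Monotonicity and $x_{j,0}+x_{j,0}^*=0$ yield $\|\mathbf w_0-(\bar w,\bar w)\|\leq2\|\bar w\|$. With (4.5), this gives $L_0\leq C\Lambda^5\|\bar w\|^2$. The second identity in (4.1) now implies
$$
\|\tilde{\mathbf w}_k-\hat{\mathbf w}\|\leq C\Lambda^4(1-\tau)^{k/2}\|\bar w\|.
$$
Finally, $1/s_j$ and $1/t_j$ lie in $[\tau,1]$, so (4.3) gives
$$
\|\mathbf w_k-\hat{\mathbf w}\|\leq(1-\tau)\|\mathbf w_{k-1}-\hat{\mathbf w}\|+\|\tilde{\mathbf w}_k-\hat{\mathbf w}\|.
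$$
Induction and (4.5) yield (4.4). ∎

**Remark 4.2.** Taking $w=0$ in (3.3) also shows that $\mathcal L$ is the graph of $-\mathbf S$, where $\mathbf S$ is linear and strongly monotone for the scalar product with weights $\omega_j$. Thus $\hat{\mathbf w}$ solves $0\in\mathbf A\mathbf x+\mathbf S\mathbf x$, where $\mathbf A$ is the product of the $A_j$. This is an approximate version of an embedding in the sense of [5, Framework 1.2]. Without indices of kind (C), (4.3) is its Peaceman–Rachford iteration.

The estimate behind (4.6) is that of Güler's accelerated proximal method [7], and can be read as a Zames–Falb multiplier [10]. Regularizing and then accelerating, at the cost of a logarithm, is Nesterov's device for a single function [14].

## 5 Lower bound

### 5.1 Preview

We spread an admissible point of $W$ along a chain of orthogonal subspaces, of which each round reveals only a few. An admissible point of $W^*$ then bounds the residual from below on the revealed part. Chains and adaptive rotations go back to Nemirovsky [13]. Here they must accommodate an arbitrary coupling and consist of subdifferentials.

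### 5.2 Hard instances

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every model, every $\tau\in\left]0,1/40\right]$, and every $N\geq1$,*
$$
\mathcal E_N\geq c\exp(-64\tau N)\,\mu(\tau).
$$
*This remains true if the operators of kind (R) are required to be subdifferentials.*

*Proof.* Let $i_0,w,\lambda$ attain the maximum in (1.1). Realize $w\in W_{F'}$ and $\lambda\in W^*_{F''}$, where $F'$ and $F''$ are orthogonal $2n$-dimensional subspaces of $F=\mathbb R^{8n}$. Set $\rho=\exp(8\tau)$. In Steps 1–3 we work on one block and omit its index.

*Step 1: Interpolation.* Put $u=x+x^*$, $v=x-x^*$, $b=y+y^*$, and $a=y-y^*$. Let $\Delta$ be the Frobenius norm of $y\otimes x^*-y^*\otimes x$, so that
$$
\Delta^2=\|x\|^2\|y^*\|^2+\|x^*\|^2\|y\|^2-2q(w)q(\lambda).\tag{5.1}
$$
There is a symmetric involution $S$ of $F^{n_i}$ such that
$$
\langle x\mid Sx^*\rangle=\tfrac12\|x\|\|x^*\|,\qquad
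\langle y\mid Sy^*\rangle=-\tfrac12\|y\|\|y^*\|,\qquad
\langle a\mid Su\rangle-\langle b\mid Sv\rangle=\Delta.\tag{5.2}
$$
To construct it, let $\Sigma$ be the average of two symmetric contractions on $(F')^{n_i}\oplus(F'')^{n_i}$. The first is block diagonal, with reflections aligning $x^*$ with $x$ and $y^*$ with $-y$. The second has zero diagonal blocks and lower off-diagonal block $(y\otimes x^*-y^*\otimes x)/\Delta$, taken to be zero if $\Delta=0$. Then take
$$
S=\begin{pmatrix}\Sigma&(\mathrm{Id}-\Sigma^2)^{1/2}\\(\mathrm{Id}-\Sigma^2)^{1/2}&-\Sigma\end{pmatrix}.
$$

Define $U(\zeta)=\zeta(\mathrm{Id}+S)/2+\zeta^{-1}(\mathrm{Id}-S)/2$ and
$$
\varphi(\zeta)=\tfrac12(\zeta+\zeta^{-1})\ \text{ in kind (C)},\qquad\varphi(\zeta)=\zeta\ \text{ in kind (M)},\qquad\varphi(\zeta)=1\ \text{ in kind (R)}.
$$
Write $U=U(\rho)$ and $\varphi=\varphi(\rho)$, and set
$$
P=\varphi^2\|Uu\|^2-\|Uv\|^2,\qquad P'=\varphi^2\|U^{-1}b\|^2-\|U^{-1}a\|^2.
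$$
With $\vartheta=\tanh(16\tau)\in[8\tau,2/5]$, we have $U^{\pm2}=\cosh(16\tau)(\mathrm{Id}\pm\vartheta S)$. Hence
$$
\frac{P}{2(\varphi^2+1)\cosh(16\tau)}\geq q(w)+\frac\vartheta2\|x\|\|x^*\|+\frac{(\varphi^2-1)(1-\vartheta)}{2(\varphi^2+1)}\big(\|x\|^2+\|x^*\|^2\big).
$$
The last coefficient is at least $4\tau^2$ in kind (C) and at least $2\tau$ in kind (M). By Lemma 2.1, the right side is at least $q(w)+2r^\tau(w)$. The same computation applies to $P'$, and admissibility gives
$$
P\geq\max\{q^\tau(w),|q(w)|\},\qquad P'\geq\max\{q^\tau(\lambda),|q(\lambda)|\}.
$$
In particular, (5.1) shows that, on block $i_0$,
$$
\mu(\tau)^2\leq2PP'+\tau^2\Delta^2.\tag{5.3}
$$

The spaces $V_1=\operatorname{span}\{Uu,Uv\}$ and $V_2=\operatorname{span}\{U^{-1}b,U^{-1}a\}$ are orthogonal. With the convention $0/0=0$, the numbers
$$
\alpha=\frac{\|Uv\|}{\varphi\|Uu\|}\qquad\text{and}\qquad\beta=\frac{\|U^{-1}a\|}{\varphi\|U^{-1}b\|}
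$$
lie in $[0,1]$. Choose a symmetric matrix $G$, equal to $\alpha$ times a reflection on $V_1$, to $\beta$ times a reflection on $V_2$, and to zero on $(V_1\oplus V_2)^\perp$, such that $\varphi GUu=Uv$ and $\varphi GU^{-1}b=U^{-1}a$. Then
$$
R(\zeta)=\varphi(\zeta)U(\zeta)^{-1}GU(\zeta)=\sum_{|l|\leq3}R_l\zeta^l
$$
satisfies
$$
R(\rho)u=v,\qquad R(\rho)^*b=a,\qquad\rho\langle b\mid R'(\rho)u\rangle=\Delta.\tag{5.4}
$$
The last identity follows from $\zeta U'(\zeta)=SU(\zeta)$, $\langle b\mid v\rangle=0$, and (5.2).

*Step 2: The chain.* Let $\mathcal H_0=\ell^2(\mathbb Z;F)$. Let $\mathcal F_k$ consist of the sequences supported on levels at most $k$; we use the same notation for tuples of sequences. Substitute the right shift for $\zeta$ in $U(\zeta)$ and $R(\zeta)$. This gives a unitary operator $\mathbf U$ and a contraction $\mathbf R$, which is self-adjoint in kinds (C) and (R). The orthogonal subspaces $\mathcal X_l=\mathbf U^{-1}\ell^2(\mathbb Z;V_l)$, $l=1,2$, reduce $\mathbf R$. Its norms on them are at most $\alpha$ and $\beta$, and it vanishes on their orthogonal complement.

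Set $L=\lceil1/\tau\rceil$, $K=L+4N+5$, and $\nu=(1-\rho^{-2})^{1/2}\geq\sqrt\tau$. Define
$$
\bar w=(\nu\rho^{-k}1_{k\geq0}\,w)_{k\in\mathbb Z},\qquad\bar\lambda=(\nu\rho^k1_{k\leq K}\,\lambda)_{k\in\mathbb Z},
$$
and define $\bar u,\bar v,\bar b,\bar a$ accordingly. Taken over all blocks, $\bar w\in W_{\mathcal H_0}$ has norm at most 1, and $\bar\lambda\in W^*_{\mathcal H_0}$ has norm at most $\rho^K$.

By (5.4), the vector $d=\bar v-\mathbf R\bar u$ has entries
$$
d_k=\nu\rho^{-k}\sum_{|l|\leq3}\rho^l\big(1_{k\geq0}-1_{k\geq l}\big)R_lu.
$$
Since $\sum_k(1_{k\geq0}-1_{k\geq l})=l$, another use of (5.4) gives
$$
d\in\mathcal F_2,\qquad\langle\bar b\mid d\rangle=\nu^2\Delta,\qquad\mathbf R^*\bar b-\bar a\perp\mathcal F_{K-3}.\tag{5.5}
$$

*Step 3: A hidden perturbation.* Set $h=0$ unless $i=i_0$ and $PP'>0$. In that case, $\alpha,\beta<1$. Define unit vectors $e_1\in\mathcal X_1$ and $e_2\in\mathcal X_2$ by
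$$
(\mathbf Ue_1)_k=\frac{1_{K<k\leq K+L}}{\sqrt L}\frac{Uu}{\|Uu\|},\qquad
(\mathbf Ue_2)_k=\frac{1_{1\leq k\leq L}}{\sqrt L}\frac{U^{-1}b}{\|U^{-1}b\|}.
$$
Then $e_1\perp\mathcal F_{K-1}$ and $e_2\in\mathcal F_{L+1}$. We have $(\mathbf U\bar u)_k=\nu\rho^{-k}Uu$ for $k\geq1$, and $(\mathbf U\bar b)_k=\nu\rho^kU^{-1}b$ for $k<K$. Therefore
$$
\xi:=\langle\bar u\mid e_1\rangle\geq\rho^{-K-L}\|Uu\|,\qquad\langle\bar u\mid e_2\rangle=0,\qquad\langle\bar b\mid e_2\rangle\geq\|U^{-1}b\|.
$$
Fix a smooth function $\chi$ on $\mathbb R^2$ which vanishes near $(1,0)$ and equals the second coordinate outside the disc with center $(1,0)$ and radius $1/2$. Let $C_0$ bound the norm of its Hessian. Set $\ell=\xi\sqrt{(1-\alpha)/(1-\beta)}$ and
$$
h(z)=\frac{(1-\alpha)\xi^2}{C_0}\,\chi\Big(\frac{\langle z\mid e_1\rangle}\xi,\frac{\langle z\mid e_2\rangle}\ell\Big).
$$
With $\Pi(z)=(1-\alpha)\langle z\mid e_1\rangle^2+(1-\beta)\langle z\mid e_2\rangle^2$, the Hessian of $h$ satisfies $|\nabla^2h[z,z']|\leq(\Pi(z)+\Pi(z'))/2$ everywhere. Together with the block structure of $\mathbf R$, this gives $\|\mathbf R+\nabla^2h\|\leq1$.

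Moreover, $\nabla h(\bar u)=0$, while on $\mathcal F_{K-1}$ the gradient is the constant
$$
d'=C_0^{-1}\xi\sqrt{(1-\alpha)(1-\beta)}\,e_2.
$$
Now $(1-\alpha)\|Uu\|^2\geq P/(2\varphi^2)\geq P/3$, and similarly $(1-\beta)\|U^{-1}b\|^2\geq P'/3$. Hence
$$
\langle\bar b\mid d'\rangle\geq\frac{\rho^{-K-L}}{3C_0}\sqrt{PP'}.\tag{5.6}
$$
When $h=0$, put $d'=0$.

On every block, $T\colon z\mapsto\mathbf Rz+d+\nabla h(z)$ is nonexpansive, and it is a gradient in kinds (C) and (R). By Section 2.2, it defines an operator $A_i$ of the required kind. Since $T\bar u=\bar v$, the point $\bar w$ solves this instance.

*Step 4: Residual and propagation.* Let $g$ be a family of graph points whose blocks correspond to points $z_i\in\mathcal F_{K-3}$. By (5.5),
$$
\sum_{i\in I}\big(\langle\bar b_i\mid T_iz_i\rangle-\langle\bar a_i\mid z_i\rangle\big)=\nu^2\sum_{i\in I}\Delta_i+\langle\bar b_{i_0}\mid d'_{i_0}\rangle.
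$$
The left side is the value at $g$ of a linear functional of norm $2\|\bar\lambda\|$ which vanishes on $W_{\mathcal H_0}$. Thus (5.3) and (5.6) yield, with absolute constants,
$$
d_W(g)\geq c'\rho^{-2K-L}\mu(\tau)\geq c\exp(-64\tau N)\,\mu(\tau).\tag{5.7}
$$

Next, let $L+2\leq k\leq K-7$. We claim that a query $\pi\in\mathcal F_k$ is answered in $\mathcal F_{k+4}$. For $\gamma=1$, this holds because $\mathbf R$ has bandwidth at most 3. In kind (R), the answer corresponds to the unique solution of $(1+\gamma)z+(1-\gamma)Tz=2\pi$. The point
$$
z=\mathbf U^{-1}\big((1+\gamma)\mathrm{Id}+(1-\gamma)G\big)^{-1}\mathbf U\big(2\pi-(1-\gamma)(d+d')\big)
$$
lies in $\mathcal F_{k+2}$, where $\nabla h=d'$, so it is that solution. Finally, $Tz\in\mathcal F_{k+4}$ because $\mathbf R$ has bandwidth at most 2 in this kind.

*Step 5: Arbitrary methods.* For a linear isometry $E\colon\mathcal H_0\to\ell^2$, acting coordinatewise, the maps $ET_iE^*$ define an instance of the same model with solution $E\bar w$. Its answer to $\pi$ is $E$ applied to the original answer to $E^*\pi$, plus $(\pi^\perp,\pi^\perp)/(1+\gamma)$, where $\pi^\perp=\pi-EE^*\pi$.

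Given a method, first define $E$ on $\mathcal F_{L+2}$, with a range of infinite codimension. When the queries of a round are made, extend $E$ to the next four levels, orthogonally to the coordinates of all queries made so far. After round $N$, extend it to all remaining levels in the same way.

A query $\pi$ of round $p$ then satisfies $E^*\pi\in\mathcal F_{L+2+4(p-1)}$. By Step 4, its answer depends only on the part of $E$ defined by that round, so the construction is consistent. The output $g$ satisfies $E^*g\in\mathcal F_{K-3}$. Since $d_W(g)\geq d_W(E^*g)$, (5.7) concludes the proof. ∎

## 6 Proof of Theorem 1.2

Put $k=\lfloor(N-1)/2\rfloor$. A single query at zero has bounded residual, so it suffices to prove the upper bounds for large $N$.

**Item 1.** Semialgebraicity gives $\mu(\tau)\asymp\tau^\kappa$. For the lower bound, apply Theorem 5.1 with $\tau=1/(40N)$.

By Lemma 3.1, certificates with accuracy $9m\mu(\tau)$ exist, and we select them semialgebraically in $\tau$. In Theorem 4.1 we can then take $\Lambda=\tau^{-a}$ for some $a\geq1$ and all small $\tau$. Choose $\tau=C'\log N/N$. For $C'$ large enough, the second term in (4.4) is $O(N^{-\kappa})$.

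**Item 2.** Fix $\tau$ with $\mu(\tau)=0$. Select certificates with accuracy $9m\delta$ semialgebraically in $\delta$. We can take $\Lambda=\delta^{-a}$ for some $a>0$ and all small $\delta$. Apply (4.4) with $\delta=\exp(-cN)$ and $c$ small enough.

**Item 3.** For the lower bound, apply Theorem 5.1 with $\tau=\min\{2\tau_*,1/40\}$.

For the upper bound, let $S(\tau)$ be the set of indices on which all $\tau$-admissible points of $W_{\mathbb R^{2n}}$ vanish. Define $S'(\tau)$ likewise for $W^*$. These sets take finitely many values, so there exist $\sigma<\tau$ in $\left]\tau_*/2,\tau_*\right[$ with $S(\sigma)=S(\tau)=S$ and $S'(\sigma)=S'(\tau)=S'$.

Averaging Gram operators gives a $\sigma$-admissible point $w^\circ$ with $w_i^\circ\neq0$ for every $i\notin S$. As kind (R) is absent, Lemma 2.1 yields $q_i^\tau(w^\circ)>0$ for these indices. The same holds for $W^*$. Since $\mu(\tau)=0$, we conclude that $S\cup S'=I$.

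Suppose that $q_i^\tau(w)\geq0$ for every $i\in S$. Adding a large multiple of the Gram operator of $w^\circ$ to that of $w$, and normalizing, gives a $\tau$-admissible point. Hence $w_i=0$ for every $i\in S$. The minimax theorem, applied to the Gram operators of trace 1 on the projection of $W$ onto the blocks in $S$, therefore provides a conic combination of the forms $q_i^{\tau,\gamma}$, $i\in S$, bounded above by $-2\sum_{i\in S}\|w_i\|^2$. (If that projection is $\{0\}$, take the zero combination.) Add $\sum_{i\in S}q_i^{\tau,1}$ and average the parameters. We obtain $\nu_i>0$ and $\gamma_i\in\Gamma_i(\tau)$ such that
$$
(\forall w\in W)\qquad\sum_{i\in S}\big(\nu_iq_i^{\tau,\gamma_i}(w)+\|w_i\|^2\big)\leq0.
$$

For every $t\geq1$, the choice $(t\nu_i,t,t,\gamma_i)$ on $S$ and $(\frac12,\frac12,\frac12,1)$ off $S$ is thus a certificate. Do the same for $W^*$. Because $S\cup S'=I$, the pair has accuracy $C't^{-1/2}$ for some constant $C'$, and $\Lambda=O(t)$. With $t=\exp(\tau k/10)$, (4.4) gives
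$$
\mathcal E_N=O\big(\exp(-\tau k/20)\big)=O\big(\exp(-\tau_*N/80)\big).\qquad∎
$$

## 7 Special cases

### 7.1 The gain due to convexity

**Corollary 7.1.** *Fix $W$. Use the subscripts C and M for the models in which all indices have kind (C) and kind (M), respectively. Then one of the following holds.*

1. *Both models have exponents, and $\kappa_{\rm M}\leq\kappa_{\rm C}\leq2\kappa_{\rm M}$.*
2. *Both models are solvable geometrically, and $\tau_{*,\rm M}\leq\tau_{*,\rm C}\leq\sqrt{\tau_{*,\rm M}}$.*

*Proof.* Lemma 2.1 gives $\mu_{\rm M}(\tau^2)\leq\mu_{\rm C}(\tau)\leq\mu_{\rm M}(\tau)$. ∎

Thus, with fixed proximal parameters, no coupling allows more than the quadratic speed-up known for a single function.

**Example 7.2.** For $0\in Ax+\alpha x$ with small $\alpha>0$, we have $W=W^*=\{(x,-\alpha x)\}$. In kind (M), $q^\tau=(\tau(1+\alpha^2)-\alpha)\|x\|^2$. In kind (C), $q^\tau=(\tau^2+\alpha^2-\alpha)\|x\|^2$ for $\tau\geq\alpha$. Hence $\tau_{*,\rm M}=\alpha/(1+\alpha^2)$ and $\tau_{*,\rm C}=\sqrt{\alpha-\alpha^2}$, which recovers the classical square root of the condition number.

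### 7.2 Convex minimization

Let $V$ be a subspace of $\mathbb R^n$ and let $H$ be a symmetric positive semidefinite matrix. The Kuhn–Tucker conditions for
$$
\underset{x\in V_{\mathcal H}}{\text{minimize}}\ \ \sum_{i\in I}f_i(x_i)+\tfrac12\langle x\mid Hx\rangle
$$
form Problem 1.1 with $W=W^*=\{(x,x^*)\mid x\in V,\ x^*+Hx\in V^\perp\}$. Let $I_0$ be the set of indices on which some vector of $V\cap\ker H$ is nonzero. Let $I_\infty$ be the corresponding set for $V^\perp$.

**Corollary 7.3.** *Suppose that all indices have kind (C).*

1. *If $I_0\cap I_\infty\neq\varnothing$, then $\kappa=1$.*
2. *If $I_0$ and $I_\infty$ are disjoint and not both empty, then $\kappa=2$.*
3. *If both are empty, the model is solvable geometrically.*

*Proof.* Let $w$ be $\tau$-admissible and set $r=\sum_ir_i^\tau(w)$. Then
$$
\langle x\mid Hx\rangle+\sum_{i\in I}q_i^\tau(w)=r\leq\tau\|w\|^2,
$$
so $\mu(\tau)=O(\tau)$. Moreover, $\|x_i\|=O(\sqrt r)$ for $i\notin I_0$, and $\|x_i^*\|=O(\sqrt r)$ for $i\notin I_\infty$. The unit vectors $(x,0)$ with $x\in V\cap\ker H$, and $(0,x^*)$ with $x^*\in V^\perp$, are admissible.

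In case 1, these vectors give $\mu(\tau)\geq c\tau$ through the last two terms of (1.1). In case 2, they give $\mu(\tau)\geq c\tau^2$ by (2.2). Conversely, (2.2) yields $r=O(\tau\sqrt r+\tau^2)$ in that case, so $r=O(\tau^2)$ and $\mu(\tau)=O(\tau^2)$. In case 3, $\|w\|^2\leq Cr\leq C\tau\|w\|^2$, so $w=0$ for small $\tau$. ∎

### 7.3 A game with an intermediate exponent

Let $\eta\geq0$. Two players with strategies $x_i=(s_i,t_i)\in\mathcal H^2$ minimize, respectively,
$$
f_1(x_1)+\tfrac12\|s_1\|^2+\tfrac12\|t_1-t_2\|^2
\qquad\text{and}\qquad
f_2(x_2)+\tfrac12\|s_2-\eta s_1\|^2+\tfrac12\|t_2-t_1\|^2.
$$
With $\ell=t_2-t_1$, the equilibrium conditions form Problem 1.1 with $x_1^*=(-s_1,\ell)$ and $x_2^*=(\eta s_1-s_2,-\ell)$. The game is monotone when $\eta\leq2$.

**Proposition 7.4.** *If both indices have kind (C), then $\kappa=2$ for $\eta<2$, $\kappa=4/3$ for $\eta=2$, and $\kappa=0$ for $\eta>2$.*

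*Proof.* The adjoint $W^*$ is obtained by exchanging the players. On $W_{\mathcal H}$,
$$
q_1=\langle t_1\mid\ell\rangle-\|s_1\|^2,\qquad
q_1+q_2=\eta\langle s_1\mid s_2\rangle-\|s_1\|^2-\|s_2\|^2-\|\ell\|^2.
$$
Let $w$ be $\tau$-admissible and set $r=r_1^\tau(w)+r_2^\tau(w)$. By (2.2), $r=O(\tau\|x^*\|+\tau^2)$. If $\eta\leq2$, we also have $q_i^\tau(w)\leq r$.

If $\eta<2$, then $\|x^*\|=O(\sqrt r)$. Hence $r=O(\tau^2)$ and $\mu(\tau)=O(\tau^2)$. Points with $s_1=s_2=\ell=0$ give the reverse bound.

If $\eta=2$, then $\|s_1-s_2\|^2+\|\ell\|^2\leq r$ and $\|s_1\|^2\leq\|\ell\|+r$. Thus $\|x^*\|=O(r^{1/4})$. It follows that $r=O(\tau^{4/3})$, $\|x^*\|=O(\tau^{1/3})$, and $\mu(\tau)=O(\tau^{4/3})$.

For the remaining lower bounds, take a unit vector $e$ and a small $\delta>0$, and set $s_1=s_2=\delta e$, $t_1=e/4$, and $\ell=4\delta^2e$. Then $\|w\|\leq1$ and
$$
q_1=0,\qquad q_2=(\eta-2)\delta^2-16\delta^4,\qquad r_2^\tau\geq\tau\delta/2.
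$$
For $\eta=2$, this point is admissible when $\delta^3=\tau/32$. Pairing it in (1.1) with its image under the exchange of players gives $\mu(\tau)\geq\tau\delta/4\asymp\tau^{4/3}$.

For $\eta>2$, fix $\delta$ so that $q_2>0$, and increase $\ell$ slightly so that $q_1$ and $q_2$ are both positive. Then $\mu$ is bounded away from zero. ∎
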